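# VC-Chernoff bounds: Talagrand's inequality holds uniformly over VC classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayes-Chernoff bounds turn the concentration of each model into a uniform bound, at the price of a Kullback-Leibler term. We show that for the concentration that comes from independence, the VC dimension can pay this price instead. In any product probability space, with probability $1-\delta$, a random point lies within squared convex distance $O(p\log(2p/\mu(S))+\log(1/\delta))$ of every set $S$ of a class of VC dimension $p$. The bound is free of the number of coordinates, and its complexity term is optimal for $\mu(S)\le 1/p$. It follows from a uniform deviation bound for arbitrary nonlinear statistics, whose variance term is model-dependent and is evaluated only at the observed data. We derive prior-free bounds for stable algorithms with tuned hyperparameters, for input-gradient regularization with unbounded losses, and for classifiers that resist sparse perturbations. Finally, we show that independence cannot be replaced by Lipschitz concentration, even in VC dimension two.

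## 1 Introduction

Generalization bounds combine the concentration of a fixed model with a price for selecting the model from data. Let $D=\{x_i\}_{i=1}^n$ be an i.i.d. sample from $\nu$, and let $\ell(\theta,x)\ge0$ be a loss with population risk $L(\theta)$ and empirical risk $\hat L(\theta,D)$. The concentration of $\theta$ is described by the cumulant generating function (CGF) $\Lambda_\theta(\lambda)=\log\mathbb E\,e^{\lambda(L(\theta)-\ell(\theta,X))}$. The following result keeps this information for each model.

**Theorem 1** (Casado et al., 2024). *For any prior $\pi$, with probability at least $1-\delta$, every posterior $\rho$ satisfies*
$$\mathbb E_\rho[L(\theta)]\le \mathbb E_\rho[\hat L(\theta,D)]+\inf_{\lambda>0}\left\{\frac{\mathbb E_\rho[\Lambda_\theta(\lambda)]}{\lambda}+\frac{KL(\rho|\pi)+\log\frac n\delta}{\lambda(n-1)}\right\}.$$

Casado et al. combine it with assumptions that bound $\Lambda_\theta$ through the sensitivity of the loss to its input. The gain can be large. If each of $d$ independent features affects the loss by $O(1/d)$, then $\Lambda_\theta(\lambda)=O(\lambda^2/d)$, and the bound is informative until the KL term reaches order $nd$.

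### Model-dependent concentration without a prior

The KL term can be arbitrarily large even for thresholds on the line (Livni and Moran, 2020). The classical remedy is the VC dimension (Vapnik and Chervonenkis, 1971). However, the VC theorem concerns averages, it ignores any structure inside a data point, and it is vacuous once the dimension exceeds $n$.

We ask whether the VC dimension can replace the KL term for general functions of independent variables. These variables may be the data points, or all $nd$ features. Let $X\sim\mu=\mu_1\otimes\dots\otimes\mu_N$. For $\alpha\in\mathbb R_+^N$ with Euclidean norm $|\alpha|$, put
$$d_\alpha(x,y)=\sum_{j=1}^N\alpha_j\mathbf 1\{x_j\ne y_j\},\qquad d_T(x,S)=\sup_{|\alpha|=1}\ \inf_{y\in S}d_\alpha(x,y).$$
The basic concentration inequality in this setting is the following.

**Theorem 2** (Talagrand, 1995). *For a fixed set $S$, with probability at least $1-\delta$,*
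$$d_T(X,S)^2\le 4\log\frac1{\mu(S)}+4\log\frac1\delta .$$

A union bound extends Theorem 2 to finite families, but not to VC classes. A class of VC dimension one on $\{0,1\}^N$ can have $2^N$ members, while $d_T^2\le N$ holds trivially. Symmetrization meets the same obstacle, because swapping coordinates with a ghost sample produces $2^N$ points on which the class must be counted.

### Overview and Contributions

Our main result is Theorem 6, a uniform deviation bound for nonlinear statistics with a model-dependent and data-dependent variance term. It yields Theorem 7, which extends Talagrand's inequality to VC classes. The proof rests on Lemma 5, stated in Section 2. That lemma reduces an arbitrary function to sums of conditionally independent variables with controlled CGFs.

Section 4 compares these results with earlier ones, and shows that the rate is nearly optimal and that Lipschitz concentration alone is not enough. Section 5 gives applications to learning. Proofs missing from the text are in Appendices A and B.

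## 2 Preliminaries

Coordinates take values in Polish spaces. Functions are Borel and classes are countable, so all events below are universally measurable. The letters $C,c$ denote positive universal constants that may change between occurrences. We always take $p\ge1$ and $\delta\in(0,1)$.

**Definition 3.** A class $\mathcal F$ of $[0,1]$-valued functions has *dimension at most $p$* if, for every probability measure $Q$ and every $r\in(0,1]$, it has an $r$-net in $L^2(Q)$ of size at most $(2e/r)^{2p}$.

Haussler (1995) proved that a $[0,1]$-valued class of VC dimension or pseudo-dimension $p$ has $L^1(Q)$ packing numbers at most $e(p+1)(2e/r)^p$. Such a class therefore has dimension at most $p$. By Jensen's inequality, the dimension does not increase under composition with a fixed map, averaging against a fixed Markov kernel, or multiplication by a fixed $[0,1]$-valued function.

We measure sensitivity through the envelope
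$$f^\alpha(x)=\sup_y\{f(y)-d_\alpha(x,y)\}.$$
Thus $f^\alpha(x)=f(x)$ exactly when changing any set $J$ of coordinates of $x$ raises $f$ by at most $\sum_{j\in J}\alpha_j$.

**Theorem 4** (Marton, 1996; Samson, 2000). *Let $\mu$ be a product measure and $Q\ll\mu$. Let $Y,Y'$ have laws $\mu$ and $Q$, in either order. They can be coupled so that*
$$\mathbb E\sum_j\mathbb P(Y_j\ne Y_j'\mid Y)^2\le2KL(Q|\mu).$$

By the Gibbs variational principle, Theorem 4 gives a CGF bound for each fixed bounded $f$:
$$\mathbb E\exp\Big(\lambda\sup_\alpha\Big\{\mathbb Ef-f^\alpha(X)-\tfrac\lambda2|\alpha|^2\Big\}\Big)\le1.\tag{1}$$
To make (1) uniform over a class we need a finer tool.

Let $X$ be uniform on $[k]^N$. For $s\in(0,1)$, draw independent flags $\xi_j\sim\mathrm{Bernoulli}(s)$. Obtain $Y$ from $X$ by resampling the flagged coordinates uniformly. Given $Y=y$, the pairs $(\xi_j,X_j)$ are independent. The flag $\xi_j$ is still Bernoulli$(s)$, and $X_j$ equals $y_j$ if $\xi_j=0$ and is uniform otherwise. Write $P_{s,y}$ for the law of $X$ given $Y=y$.

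**Lemma 5.** *There is a universal bounded probability density $w$ on $(0,1)$ with the following property. Fix $\lambda\ge1$. To each $f:[k]^N\to[0,1]$ one can assign functions $m^f_{s,y,j}:\{0,1\}\times[k]\to\mathbb R$ such that, with $M_s^f=\sum_jm^f_{s,Y,j}(\xi_j,X_j)$:*

1. *For all $s,y,j$, we have $\mathbb E[\exp m^f_{s,y,j}(\xi_j,X_j)\mid Y=y]\le1$.*
2. *For all $f,f',s,y$,*
$$\sum_j\|m^f_{s,y,j}-m^{f'}_{s,y,j}\|_\infty^2\le C\lambda^2(k/s)^3\,\|f-f'\|^2_{L^2(P_{s,y})}.$$
3. *For all $x$ and all $\alpha\in\mathbb R^N_+$,*
$$\mathbb Ef\le f^\alpha(x)+C\lambda|\alpha|^2+\frac1\lambda\int_0^1\log\mathbb E\big[e^{M_s^f}\mid X=x\big]\,w(s)\,ds .$$

Property 3 holds at every point, so $f$ and $\alpha$ may be chosen after seeing $x$. By property 2, once $s$ and $Y$ are fixed, $f$ matters only as an element of $L^2(P_{s,Y})$. We may therefore use a different net for each noisy copy of the data. The costs of the different noise levels are then *averaged* by $w$, so they do not accumulate.

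## 3 VC-Chernoff bound

We can now state the main result.

**Theorem 6** (VC-Chernoff bound). *Let $X$ have independent coordinates, and let $\mathcal F$ have dimension at most $p$. With probability at least $1-\delta$,*
$$\mathbb Ef\le f^\alpha(X)+C\inf_{\lambda\ge1}\left\{\lambda|\alpha|^2+\frac{p\log(2\lambda)+\log\frac1\delta}{\lambda}\right\}$$
*simultaneously for every $f\in\mathcal F$ and $\alpha\in\mathbb R_+^N$. In particular, on the same event and for $\alpha\neq0$,*
$$\mathbb Ef\le f^\alpha(X)+C|\alpha|\sqrt{p\log\big(2+|\alpha|^{-1}\big)+\log\tfrac1\delta}\,.\tag{2}$$

The bound has the same three terms as Theorem 1: a fit term, a CGF term and a complexity term. It assumes nothing about the marginals and no regularity of the functions. Sensitivity is checked only for the selected function, and only for perturbations of the observed data. The number of coordinates does not appear.

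The geometric form of the result is as follows.

**Theorem 7** (Talagrand's inequality for VC classes). *Let $X$ have a product law $\mu$, and let $\mathcal S$ have VC dimension at most $p$. With probability at least $1-\delta$,*
$$d_T(X,S)^2\le C\left(p\log\frac{2p}{\mu(S)}+\log\frac1\delta\right)$$
*simultaneously for every $S\in\mathcal S$ with $\mu(S)>0$.*

For example, a typical point can be moved into any set of the class of measure at least $1/2$ by changing $O(\sqrt{Np\log(2p)})$ coordinates. If the coordinates lie in $[0,1]$, it is also within Euclidean distance $O(\sqrt{p\log(2p)})$ of the convex hull of each such set.

## 4 Relation with previous bounds

For a single set, Theorem 7 is Theorem 2 up to constants. For averages of bounded losses, taking $\alpha_i=1/n$ in (2) gives the rate $\sqrt{p\log n/n}$ of Vapnik and Chervonenkis.

For nonlinear statistics, Maurer and Pontil (2019) prove uniform concentration under global bounds on first-order and second-order differences. Vector-valued Poincaré inequalities (Pisier, 1986; Ivanisvili et al., 2020) offer another route for globally Lipschitz classes. Neither approach treats indicators of arbitrary sets, or sensitivity at a single point.

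Gao (2023) makes transportation inequalities uniform over smooth loss classes. Bubeck and Sellke (2021) do the same for Lipschitz concentration, using sup-norm covers. On the combinatorial side, Bourneuf et al. (2026) use Ramsey theory to show that completions of large-margin halfspaces have unbounded VC dimension. This is a qualitative relative of Theorem 7 for distances comparable to the diameter. We know of no published VC form of Theorem 2.

The product $p\log(1/\mu(S))$ in Theorem 7 cannot be replaced by a sum.

**Proposition 8.** *For every integer $p\ge C$ and every $u\in(0,1/8]$, some cube $\{0,1\}^N$ carries a class $\{S_x\}$ of VC dimension at most $p$ with the following property. For every $x$, the set $S_x$ has uniform measure at least $u$, and $d_T(x,S_x)^2\ge c\,p\log(1/u)$.*

Hence the complexity term of Theorem 7 is optimal for $u\le1/p$, and within a factor $\log p$ of optimal for the other values of $u$.

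A PAC-Bayes argument uses only the CGF bound, whatever its origin. The next result shows that a VC argument must use more.

**Proposition 9.** *For every $r>0$ there are $N$, a law $\nu$ on $\{0,1\}^N$ and a class $\mathcal S$ of VC dimension at most two such that:*

1. *Every $f$ that is $1$-Lipschitz in Hamming distance satisfies $\log\mathbb E_\nu e^{\lambda(f-\mathbb E_\nu f)}\le C\lambda^2N$ for all $\lambda\in\mathbb R$.*
2. *Every $S\in\mathcal S$ has $\nu(S)\ge1/2$, yet $\nu$-almost every point is at Hamming distance at least $r\sqrt N$ from some $S\in\mathcal S$.*

## 5 VC-Chernoff bounds under model-dependent assumptions

We first take the coordinates to be the $n$ data points. Think of a set $T$ of datasets as a finding, for instance that an algorithm with a given configuration reaches a given training error.

**Corollary 10.** *Let $\mathcal T$ be a class of findings of VC dimension at most $p$. With probability at least $1-\delta$, the following holds for every $T\in\mathcal T$ and $m\ge1$. If every dataset that differs from $D$ in fewer than $m$ points belongs to $T$, then a fresh dataset $D'$ satisfies*
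$$\mathbb P(D'\notin T)\le2p\,\exp\left(-\frac1p\Big(\frac{m^2}{Cn}-\log\frac1\delta\Big)\right).$$

*Proof.* Apply Theorem 7 to the complements, noting that $d_T(D,T^c)\ge m/\sqrt n$. ∎

So a finding that survives $C\sqrt{np\log(2p)}$ edits is likely to replicate, however it was selected from the class.

#### Tuned stable algorithms

Let $A_\theta$ be a learning algorithm with hyperparameters $\theta$. Let $h_\theta(D,x)\in[0,1]$ be the loss of $A_\theta(D)$ at $x$, and put
$$gen(\theta,D)=\mathbb E_Xh_\theta(D,X)-\frac1n\sum_ih_\theta(D,x_i).$$

**Corollary 11.** *Suppose that $\{h_\theta\}$ has pseudo-dimension at most $p$, and that replacing one point of $D$ changes $h_\theta(D,x)$ by at most $\beta(\theta)$. With probability at least $1-\delta$, for every $\theta$,*
$$gen(\theta,D)\le\beta(\theta)+C\big(1+n\beta(\theta)\big)\sqrt{\frac{p\log(2n)+\log\frac1\delta}{n}} .$$

*Proof.* By Jensen's inequality, the functions $f_\theta=(1-gen(\theta,\cdot))/2$ have dimension at most $p$. Their coordinate differences are at most $\alpha_i=\beta(\theta)+1/(2n)$, so $f_\theta^\alpha=f_\theta$. Exchanging a training point with a test point gives $\mathbb E\,gen(\theta,D)\le\beta(\theta)$. Now apply (2). ∎

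This is the bound of Bousquet and Elisseeff (2002), made valid after arbitrary tuning on the same dataset. No continuity in $\theta$ is needed. The pseudo-dimension assumption is customary in data-driven algorithm design (Balcan, 2020), where it is used with many independent problem instances. Here there is only one.

#### Gradient-based regularization

We now take the coordinates to be the $nd$ features of a labeled sample $D=\{(x_i,y_i)\}_{i=1}^n$.

**Assumption 1.** Given the label, the $d$ features are independent. The nonnegative losses $\ell(\theta,\cdot,\cdot)$ have pseudo-dimension at most $p$.

The label may include a latent cluster index. Define
$$\bar L(\theta)=\frac1n\sum_i\mathbb E[\ell(\theta,X,Y)\mid Y=y_i],\qquad M(\theta)=1+\frac1n\sum_i\mathbb E[\ell(\theta,X,Y)^2\mid Y=y_i].$$
Thus $\bar L$ is the population risk under the observed label frequencies. For losses in $[0,1]$, it differs from $L$ by at most the total variation error of those frequencies, whatever the model class.

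For weights $\alpha_1,\dots,\alpha_n\in\mathbb R_+^d$, put
$$\hat L^\alpha(\theta,D)=\frac1n\sum_i\sup_x\{\ell(\theta,x,y_i)-d_{\alpha_i}(x_i,x)\},\qquad K(\theta,\lambda)=\frac{p\log(2\lambda nM(\theta))+\log\frac1\delta}{n}.$$

**Theorem 12.** *Under Assumption 1, with probability at least $1-\delta$,*
$$\bar L(\theta)\le\hat L^\alpha(\theta,D)+C\inf_{\lambda\ge1/n}\left\{\frac\lambda n\sum_i|\alpha_i|^2+\frac{K(\theta,\lambda)}\lambda\right\}$$
*simultaneously for all weights and all $\theta$ with $M(\theta)<\infty$.*

*Proof.* Condition on the labels. For each $B\in\{1,2,4,\dots\}$, the functions $(nB)^{-1}\sum_i\min\{\ell(\theta,x_i,y_i),B\}$ have dimension at most $p$. Apply Theorem 6 to them with failure probability $\delta/(2B)$, weights $\alpha_{ij}/(nB)$ and parameter $\lambda nB$. Multiply by $B$, and choose $B\in[\lambda nM(\theta),2\lambda nM(\theta)]$. Since $\ell-\min\{\ell,B\}\le\ell^2/B$, truncation changes $\bar L$ by at most $1/(\lambda n)$. ∎

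Unboundedness therefore costs only the logarithm of a second moment.

Suppose now that the features lie in $[0,1]$ and that the loss is differentiable in $x$. Let $H(\theta)\ge0$ be such that, for every training point $(x_i,y_i)$ and every $x$,
$$\ell(\theta,x,y_i)\le\ell(\theta,x_i,y_i)+\nabla_x\ell(\theta,x_i,y_i)\cdot(x-x_i)+\tfrac12H(\theta)|x-x_i|^2 .$$

**Corollary 13.** *On the event of Theorem 12,*
$$\bar L(\theta)\le\hat L(\theta,D)+C\inf_{\lambda\ge1/n}\left\{\lambda\Big(\frac1n\sum_i|\nabla_x\ell(\theta,x_i,y_i)|^2+dH(\theta)^2\Big)+\frac{K(\theta,\lambda)}\lambda\right\}.$$

*Proof.* The weights $\alpha_{ij}=|\partial_j\ell(\theta,x_i,y_i)|+H(\theta)/2$ give $\hat L^\alpha=\hat L$. ∎

Casado et al. obtain an empirical gradient bound with a KL term, assuming a gradient bound on the CGF and a global Lipschitz constant. Corollary 13 assumes independence instead, includes a curvature term, and applies to deterministic models. When the squared gradients and $H(\theta)$ are $O(1/d)$, the gap is $\sqrt{p/(nd)}$ up to logarithms.

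#### Sparse perturbations

For the zero-one loss, let $\hat L_m(\theta,D)$ be the fraction of training points that can be misclassified by changing fewer than $m$ features.

**Corollary 14.** *Under Assumption 1, with probability at least $1-\delta$, for every $\theta$ and every $1\le m\le d$,*
$$\bar L(\theta)\le\hat L_m(\theta,D)+C\sqrt{\frac d{m^2}\cdot\frac{p\log(2nd)+\log\frac1\delta}n}\,.$$

*Proof.* Condition on the labels, and apply (2) to the empirical risk with all weights equal to $1/(nm)$. ∎

In particular, for large $n$, fitting random binary labels with $m=\gamma d$ requires VC dimension at least of order $\gamma^2nd/\log(2nd)$. The laws of robustness of Bubeck and Sellke (2021) and Shmalo (2026) concern globally Lipschitz models, with polynomially bounded weights and with two layers respectively. Corollary 14 has none of these restrictions and allows any independent features, including categorical ones.

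## 6 Conclusion

For functions of independent variables, the VC dimension can replace the KL term in Chernoff-type bounds, up to a logarithm. The resulting bounds keep a model-dependent variance term that is evaluated on the observed data. They also apply to statistics that are not averages.

### Limitations and future work

Our constants are very large, so the results give rates and not numerical certificates. We have not determined whether the factor $\log p$ in Theorem 7 is needed for sets of measure $1/2$.

Independence is natural for data points but restrictive for features. Proposition 9 rules out Lipschitz concentration as a substitute. Its example has $r$ of order $\sqrt{\log N}$, however, so it does not exclude bounds that lose powers of $\log N$. We also leave open the case of a general measure satisfying a log-Sobolev inequality.

## References

- Arzhantseva, G., Guentner, E. and Špakula, J. (2012). Coarse non-amenability and coarse embeddings. *Geom. Funct. Anal.* 22.
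- Balcan, M.-F. (2020). Data-driven algorithm design. In *Beyond the Worst-Case Analysis of Algorithms*. Cambridge University Press.
- Bobkov, S., Gentil, I. and Ledoux, M. (2001). Hypercontractivity of Hamilton-Jacobi equations. *J. Math. Pures Appl.* 80.
- Bourneuf, R., Kiladjian, A. and Thomassé, S. (2026). Ramsey obstructions to disambiguation. arXiv:2609.16359.
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR* 2.
- Bubeck, S. and Sellke, M. (2021). A universal law of robustness via isoperimetry. *NeurIPS*.
- Casado, I., Ortega, L. A., Pérez, A. and Masegosa, A. R. (2024). PAC-Bayes-Chernoff bounds for unbounded losses. *NeurIPS*.
- Cesa-Bianchi, N. and Lugosi, G. (2001). Worst-case bounds for the logarithmic loss of predictors. *Machine Learning* 43.
- Gao, R. (2023). Finite-sample guarantees for Wasserstein distributionally robust optimization: breaking the curse of dimensionality. *Operations Research* 71.
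- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory A* 69.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Ivanisvili, P., van Handel, R. and Volberg, A. (2020). Rademacher type and Enflo type coincide. *Ann. of Math.* 192.
- Livni, R. and Moran, S. (2020). A limitation of the PAC-Bayes framework. *NeurIPS*.
- Lubotzky, A., Phillips, R. and Sarnak, P. (1988). Ramanujan graphs. *Combinatorica* 8.
- Marton, K. (1996). A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.* 6.
- Maurer, A. and Pontil, M. (2019). Uniform concentration and symmetrization for weak interactions. *COLT*.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Samson, P.-M. (2000). Concentration of measure inequalities for Markov chains and Φ-mixing processes. *Ann. Probab.* 28.
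- Shmalo, Y. (2026). A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778.
- Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.
- Vapnik, V. and Chervonenkis, A. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## A Proofs

We begin with a scalar inequality. For $v\ge0$ put $\psi(v)=2+v-(1+v)e^{-v}$, and define
$$\phi(v)=\begin{cases}v,&v\le0,\\ \log\min\{\psi(v),4\},&v\ge0.\end{cases}$$

**Lemma 15.** *The function $\phi$ is $1$-Lipschitz. For all $v\in\mathbb R$ and $b\ge0$,*
$$v-2+e^{\phi(-v)}+e^v(1-\phi(v))\le0,\tag{3}$$
$$v-2+e^{\phi(-v)}+e^{v-b}\big(\tfrac54-\phi(v)\big)\le b+31.\tag{4}$$

*Proof.* Let $v\ge0$. We have $\psi(0)=1$ and $\psi'(v)=1+ve^{-v}$, so $\psi'(v)\le1+v\le\psi(v)\le e^v$. This gives the Lipschitz claim.

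At the point $-v$, inequality (3) reads $e^{\phi(v)}\le\psi(v)$, which holds by definition. At the point $v$, it reads
$$\phi(v)\ge\phi_0(v):=(1-e^{-v})^2+ve^{-v}.$$
We have $\phi_0\le1+1/e<\log4$. The function $(2+v)e^{-v}+v-2$ vanishes at zero and is nondecreasing, so
$$\phi_0'(v)=e^{-v}(3-v-2e^{-v})\le e^{-v}\psi'(v)\le\psi'(v)/\psi(v).$$
Hence $\phi_0\le\log\psi$, which proves (3).

For $v\le3$, the left side of (4) is at most $5+\frac54e^3<31$. For $v\ge3$ we have $\phi(v)=\log4>\frac54+\frac18$, so it is at most $v-1-e^{v-b}/8\le b+1$. ∎

### Proof of Lemma 5

The proof interpolates between $f^\alpha(x)$ and $\mathbb Ef$ by a free energy. Approximating an envelope by a logarithmic moment at vanishing temperature is familiar from Bobkov et al. (2001). Here the function is also smoothed linearly along the interpolation, which is what preserves its dimension.

**Construction.** Write $\langle g\rangle=k^{-1}\sum_{z\in[k]}g(z)$, and let $E_j$ average over coordinate $j$. Put
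$$U_s(y)=\int f\,dP_{s,y}=\prod_j\big((1-s)I+sE_j\big)f(y).$$
Differentiating the product gives
$$\partial_sU_s=\frac1{1-s}\sum_j(E_j-I)U_s.\tag{5}$$

Set $\sigma=s/(1-s)$ and $\tau=2\cdot3^{-21}/\lambda$, and define
$$\varepsilon(s)=\begin{cases}\tau s(1-s)^{-20},&s\le2/3,\\ s^2/\lambda,&s>2/3,\end{cases}\qquad \eta(s)=\begin{cases}(1+20\sigma)^{-1},&s\le2/3,\\ 1/2,&s>2/3.\end{cases}$$
The temperature $\varepsilon$ is continuous and increases from $0$ to $1/\lambda$. It satisfies $\varepsilon\ge\tau s$, and $\eta=\varepsilon/(s\varepsilon')$ for $s\ne2/3$. We take $w=\lambda\varepsilon'$, which does not depend on $\lambda$.

Let $y^{j\to z}$ be $y$ with coordinate $j$ replaced by $z$, and put
$$u_j(z)=\frac{U_s(y^{j\to z})-E_jU_s(y)}{\varepsilon(s)}.$$
This function does not depend on $y_j$, and $\langle u_j\rangle=0$. We write $u=u_j$ when $j$ is fixed, and $m_j=m^f_{s,y,j}$.

For $s\le2/3$, define
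$$m_j(1,z)=\eta\,\phi\big(u(y_j)-u(z)\big),\qquad m_j(0,z)=-\eta\sigma\chi,\qquad \chi=\big\langle e^{\phi(u(y_j)-u(\cdot))}\big\rangle-1 .$$
For $s>2/3$, define
$$m_j(1,z)=-g(z)-\log\langle e^{-g}\rangle,\qquad m_j(0,z)=0,\qquad g=e^u/\langle e^u\rangle .$$

**Property 1.** For $s>2/3$ the expectation equals one. For $s\le2/3$, Jensen's inequality bounds it by
$$F(\chi)=s(1+\chi)^\eta+(1-s)e^{-\eta\sigma\chi},\qquad\chi\in(-1,3].$$
We have $F(0)=1$ and $F'(0)=0$. Since $1-\eta=20\sigma\eta$, on this interval
$$F''(\chi)=s\sigma\eta^2\big[e^{-\eta\sigma\chi}-20(1+\chi)^{\eta-2}\big]\le s\sigma\eta^2\big[e^{1/20}-\tfrac{20}{16}\big]<0.$$
Hence $F\le1$.

**Property 2.** In sup norm, the map $u_j\mapsto m_j$ is $4k$-Lipschitz. For $s\le2/3$ this holds because $\phi$ is $1$-Lipschitz, $e^\phi$ is $4$-Lipschitz and $\eta\sigma\le1/20$. For $s>2/3$ we have $g\le k$, so $u\mapsto g$ is $2k$-Lipschitz, while $g\mapsto m_j$ is $2$-Lipschitz.

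The map $f\mapsto u_j$ is linear. For any real $f$, let $f_j(z)$ be its conditional mean under $P_{s,y}$ given that coordinate $j$ equals $z$, minus its overall mean. Then
$$\varepsilon u_j=(1-s)(f_j-\langle f_j\rangle).$$
The $f_j$ are the projections of $f$ onto mutually orthogonal subspaces of $L^2(P_{s,y})$. Each marginal of $P_{s,y}$ gives every symbol mass at least $s/k$. Therefore
$$\sum_j\|u_j\|_\infty^2\le\frac{4k}{s\varepsilon^2}\|f\|^2_{L^2(P_{s,y})}.$$
Apply this to $f-f'$ and use $\varepsilon\ge\tau s$.

**Property 3.** Fix $x$ and $\alpha$. Let $\mathsf P_s$ be the law of $(\xi,Y)$ given $X=x$. Introduce the penalties
$$a_j(s)=(\alpha_j-\tau s/4)_+\ \text{ for } s\le2/3,\qquad a_j(s)=0\ \text{ for }s>2/3,$$
and the free energy
$$V(s)=\varepsilon\log\mathbb E_{\mathsf P_s}\exp\left(\frac{U_s(Y)-\sum_ja_j\xi_j}{\varepsilon}\right).$$

We have $V(1-)=\mathbb Ef$. Since $\xi_j\ge\mathbf 1\{Y_j\ne x_j\}$, we also have $\limsup_{s\to0}V(s)\le f^\alpha(x)$. The function $V$ is continuous and piecewise $C^1$, except for a jump at $2/3$ of size at most
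$$\sum_j(\alpha_j-\tau/6)_+\le\frac3{2\tau}|\alpha|^2\le C\lambda|\alpha|^2.\tag{6}$$

Let $q$ be the probability measure obtained by tilting $\mathsf P_s$ by the exponential in the definition of $V$. Using (5) and $s\,\partial_s\log\mathsf P_s=\sum_j(\xi_j-\sigma(1-\xi_j))$, we obtain
$$V'(s)=\frac\varepsilon s\sum_j\mathbb E_q[A_j]-\varepsilon'\,KL(q|\mathsf P_s),\tag{7}$$
where
$$A_j=-\sigma u_j(Y_j)+(1+\gamma_j)\xi_j-\sigma(1-\xi_j),\qquad\gamma_j=-\frac{sa_j'}\varepsilon\in[0,\tfrac14].$$

We claim that, for all but finitely many $s$,
$$\mathbb E_q[A_j]\le\frac1\eta\,\mathbb E_q[m_j(\xi_j,x_j)]+3s\Big(\frac{a_j}\varepsilon+31\Big)\mathbf 1\{a_j>0\}.\tag{8}$$

To prove it, condition on $(\xi_i,Y_i)_{i\ne j}$. This fixes $u=u_j$. Put $b=a_j/\varepsilon$. Under $q$, the pair $(\xi_j,Y_j)$ has unnormalized weights
$$(1-s)e^{u(x_j)}\ \text{ at }(0,x_j),\qquad\frac sk\,e^{u(z)-b}\ \text{ at }(1,z).$$
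Call their total $Z$.

*Case $s<2/3$.* Put $v(z)=u(z)-u(x_j)$, so that $\langle v\rangle=-u(x_j)$. We compute the weighted sum of $A_j-m_j/\eta$. The state $(0,x_j)$ contributes
$$se^{u(x_j)}\big\langle v-2+e^{\phi(-v)}\big\rangle .$$
The states $(1,z)$ contribute
$$se^{u(x_j)}\big\langle e^{v-b}(1+\gamma_j-\phi(v))\big\rangle-s\sigma e^{-b}\langle ue^u\rangle .$$
The last term can be dropped, because $\langle ue^u\rangle\ge\langle u\rangle=0$.

If $a_j=0$, then $b=\gamma_j=0$, and the sum is nonpositive by (3). Otherwise it is at most $se^{u(x_j)}(b+31)$ by (4). Dividing by $Z\ge e^{u(x_j)}/3$ gives (8).

*Case $s>2/3$.* Now $b=\gamma_j=0$. The weighted sum of $A_j$ equals $s\langle e^u\rangle h$, where
$$h=1-g(x_j)\big(1+u(x_j)\big)-\sigma\langle gu\rangle .$$
The total weight of $\{\xi_j=1\}$ is $s\langle e^u\rangle$. So it suffices to show that $h\le2m_j(1,x_j)$.

Put $J=\langle g\log g\rangle\ge0$. Since $\langle e^u\rangle\ge1$, we have $u\ge\log g$. Using $g\log g\ge g-1$ and $\sigma\ge2$, we get
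$$h\le2\big(1-g(x_j)-J\big).$$
Moreover, $e^{1-t}\le3-2t+t\log t$ for $t>0$. Indeed, the two sides agree to first order at $t=1$, and their second derivatives satisfy $e^{1-t}\le1/t$. Averaging gives $\langle e^{1-g}\rangle\le1+J\le e^J$. Hence $1-J\le-\log\langle e^{-g}\rangle$, which completes the proof of (8).

Now insert (8) into (7), and recall that $\varepsilon/(s\eta)=\varepsilon'$. The Donsker-Varadhan inequality gives
$$V'(s)\le\varepsilon'\log\mathbb E\big[e^{M_s^f}\mid X=x\big]+3\sum_j(a_j+31\varepsilon)\mathbf 1\{a_j>0\}.$$
If $a_j(s)>0$, then $s<4\alpha_j/\tau$ and $\varepsilon\le3^{20}\tau s\le C\alpha_j$. The last sum therefore has integral at most $C\lambda|\alpha|^2$.

The logarithm is bounded in $s$. For $s\le2/3$, this follows from $M_s^f\le N\log4$ and from the contribution of the event $\xi=0$. For $s>2/3$, we have $|M_s^f|\le Nk$. Integrating over $(0,1)$ and adding (6) proves property 3. ∎

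### A maximal inequality

The next lemma is a chaining bound for Shtarkov sums, in the spirit of Cesa-Bianchi and Lugosi (2001).

**Lemma 16.** *Let $W_1,\dots,W_N$ be independent and finite-valued. Let $T$ be a countable family of tuples $m=(m_j)$ of real functions with $\mathbb Ee^{m_j(W_j)}\le1$. Equip $T$ with the metric*
$$\Delta(m,m')^2=\sum_j\|m_j-m_j'\|_\infty^2 .$$
*Suppose that $R\ge e$ and that $T$ has an $r$-net of size at most $(R/r)^{2p}$ for every $r\in(0,1]$. Then*
$$\mathbb E\sup_{m\in T}e^{\sum_jm_j(W_j)}\le R^{Cp}.$$

*Proof.* Replace $m_j$ by $m_j-\log\mathbb Ee^{m_j(W_j)}$. This can only increase the supremum, and it at most doubles distances. Partition $T$ into at most $R^{2p}$ cells of radius at most $2$.

Fix a cell with center $m^0$. Let $Q$ be the product measure with density $\exp\sum_jm_j^0(W_j)$, and put $G_m=\sum_j(m_j-m^0_j)(W_j)$. Since $\mathbb E_Qe^{G_m}=1$, we have $\mathbb E_QG_m\le0$. Hence
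$$\mathbb E\sup_{\text{cell}}e^{\sum_jm_j(W_j)}\le\mathbb E_Qe^{G^*},\qquad G^*=\sup_{\text{cell}}\,(G_m-\mathbb E_QG_m).$$

By Hoeffding's lemma, the centered process has sub-Gaussian increments for $\Delta$ under $Q$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) gives, with probability at least $1-2e^{-t^2}$,
$$G^*\le C\int_0^4\sqrt{p\log(4R/r)}\,dr+Ct\le C\sqrt{p\log R}+Ct.$$
Thus $\mathbb E_Qe^{G^*}\le R^{Cp}$. Summing over the cells finishes the proof. ∎

### Proof of Theorem 6

Fix $\lambda\ge1$.

**Step 1: the uniform measure on $[k]^N$.** Put $\Phi_s(x)=\mathbb E[\sup_fe^{M_s^f}\mid X=x]$. Conditionally on $Y$, properties 1 and 2 and Definition 3 allow us to apply Lemma 16. This gives
$$\mathbb E\,\Phi_s(X)\le b_s:=\big(C\lambda(k/s)^{3/2}\big)^{Cp}.$$
Define $W=\sup_{f,\alpha}\{\mathbb Ef-f^\alpha(X)-C\lambda|\alpha|^2\}$. By property 3 and Jensen's inequality,
$$\lambda W\le\int_0^1\log b_s\,w(s)\,ds+\log\int_0^1\frac{\Phi_s(X)}{b_s}\,w(s)\,ds .$$
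Since $w$ is bounded and $\log(1/s)$ is integrable, we conclude that
$$\mathbb Ee^{\lambda W}\le(2k\lambda)^{Cp}.\tag{9}$$

**Step 2: a general product measure $\mu$.** Take $k=\lceil\lambda^2\rceil+1$. Draw independent $Z_{j,i}\sim\mu_j$ for $j\le N$ and $i\in\mathbb Z_k$, and an independent uniform index $I\in\mathbb Z_k^N$. Then $X=(Z_{j,I_j})_j$ has law $\mu$. Let $\hat\mu$ be its conditional law given the array $Z$.

Given $Z$, we may regard $\mathcal F$ as a class of functions of $I$, and its dimension is still at most $p$. The envelope of $f$ as a function of $I$ is at most $f^\alpha(X)$. By (9),
$$W_1=\sup_{f,\alpha}\Big\{\int f\,d\hat\mu-f^\alpha(X)-C\lambda|\alpha|^2\Big\}$$
satisfies $\mathbb Ee^{\lambda W_1}\le(2\lambda)^{Cp}$.

It remains to control $W_2=\sup_f\int f\,d(\mu-\hat\mu)$. We use the averaging device of Hoeffding (1963). For each shift $t\in\mathbb Z_k^N$, the $k$ points $(Z_{j,t_j+i})_j$, $i\in\mathbb Z_k$, are i.i.d. with law $\mu$. The average over $t$ of their empirical measures is $\hat\mu$.

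By convexity, $\mathbb Ee^{\lambda W_2}$ is at most the same quantity for an ordinary empirical measure of $k$ points. Symmetrization, Dudley's bound and the bounded differences inequality then give
$$\log\mathbb Ee^{\lambda W_2}\le C\lambda\sqrt{p/k}+\frac{\lambda^2}{8k}\le Cp.$$
By Markov's inequality, with probability at least $1-\delta$,
$$W_1+W_2\le\frac C\lambda\Big(p\log(2\lambda)+\log\frac1\delta\Big).$$

**Step 3: all values of $\lambda$.** Apply Step 2 for $\lambda=1,2,4,\dots$ with failure probability $\delta/(2\lambda)$. Rounding $\lambda$ down to a power of two changes the bound by a factor of at most two. This proves the first claim.

For (2), let $K=p\log(2+|\alpha|^{-1})+\log(1/\delta)$. If $|\alpha|\sqrt K\ge1/2$, the claim is trivial, because $\mathbb Ef-f^\alpha(X)\le1$. Otherwise take $\lambda=\sqrt K/|\alpha|$, which lies in $[1,|\alpha|^{-2}]$. ∎

### Proof of Theorem 7

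We use Marton's coupling to turn small sets into functions with large mean. For $i\ge1$, let
$$\mathcal S_i=\{S\in\mathcal S:2^{-i}<\mu(S)\le2^{1-i}\}.$$
By Haussler's bound, $\mathcal S_i$ has a $2^{-i-2}$-net $\mathcal N_i\subseteq\mathcal S_i$ for the distance $\mu(S\triangle S')$, with $|\mathcal N_i|\le e^{Cpi}$.

Fix $S_0\in\mathcal N_i$. Theorem 4 gives a Markov kernel $\kappa$ that carries $\mu$ to $\mu(\cdot\mid S_0)$ and satisfies
$$\int\zeta^2\,d\mu\le2i,\qquad\zeta(y)^2:=\sum_j\kappa\big(y,\{y':y'_j\ne y_j\}\big)^2 .$$
The functions
$$f_S(y)=\kappa(y,S)\,\mathbf 1\{\zeta(y)^2\le8i\},\qquad S\in\mathcal S,$$
have dimension at most $p$. If $\mu(S\triangle S_0)\le2^{-i-2}$, then $\mathbb Ef_S\ge\mu(S\mid S_0)-1/4\ge1/2$.

Apply (2) to this class with failure probability $\delta2^{-i}/|\mathcal N_i|$, and take a union bound over $i$ and $S_0$. Put
$$r_i^2=C'\Big(p\log(2p)+pi+\log\frac1\delta\Big).$$
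For a large enough universal $C'$, the last term of (2) is less than $1/4$ for all weights of norm $1/r_i$.

Work on the resulting event. Take $S\in\mathcal S_i$, a net point $S_0$ for it, and any $\alpha$ with $|\alpha|=1$. Then $f_S^{\alpha/r_i}(X)>1/4$. So some $y$ satisfies
$$d_\alpha(X,y)\le r_i,\qquad\kappa(y,S)>1/4,\qquad\zeta(y)\le\sqrt{8i}.$$

By Cauchy-Schwarz, the mean of $d_\alpha(y,\cdot)$ under $\kappa(y,\cdot)$ is at most $\zeta(y)$. Markov's inequality then gives a point $y'\in S$ with $d_\alpha(y,y')\le4\sqrt{8i}$. Hence $d_T(X,S)\le r_i+4\sqrt{8i}$. Since $i\le1+\log_2(1/\mu(S))$, the theorem follows. ∎

## B Lower bounds

### Proof of Proposition 8

Put $t=\log_2(1/(4u))\ge1$, $m=\lfloor p/2\rfloor$ and $N=\lfloor mt/3\rfloor$. For each $x\in\{0,1\}^N$, form $S_x$ by keeping each point at Hamming distance at least $N/2$ from $x$, independently with probability $4u=2^{-t}$. Uniform weights give
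$$d_T(x,S_x)^2\ge N/4\ge c\,p\log(1/u).$$

If $2m$ points are shattered, then $m$ of them lie in $m$ different sets of the class. The probability that such a configuration exists is at most
$$2^{2Nm}2^{-tm^2}\le2^{-Nm}<1/2.$$

Each $|S_x|$ is binomial with mean at least $2u2^N=2^{N-t-1}$. By Chernoff's bound, the probability that some $|S_x|<u2^N$ is at most $2^N\exp(-2^{N-t-4})$. For $p\ge C$, the integer $N$ is large and at least $2t$, so this is also less than $1/2$. Some realization therefore has all the required properties. ∎

### Proof of Proposition 9

We lift an expander of large girth to the cube by means of flows modulo two. The same flows underlie the homology covers of Arzhantseva et al. (2012). We repeat them independently so that the fibers concentrate.

By Lubotzky et al. (1988), for arbitrarily large integers $R$ there are $6$-regular graphs $G=(V,E)$ with a uniform spectral gap, girth greater than $6R+1$, and diameter at most $CR$. On such a graph, a $1$-Lipschitz function deviates from its median by $t$ with probability at most $2e^{-ct}$, and never by more than $CR$. Its centered CGF is therefore at most $CR\lambda^2$.

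**The measure.** Fix a root $o$, and let $\partial:\mathbb F_2^E\to\mathbb F_2^V$ be the boundary map. Put
$$\mathcal C_v=\{z\in\mathbb F_2^E:\partial z=e_v+e_o\}.$$
Adding a path from $u$ to $v$ maps $\mathcal C_u$ bijectively onto $\mathcal C_v$. Conversely, the sum of a point of $\mathcal C_u$ and a point of $\mathcal C_v$ contains a path from $u$ to $v$. Such points are therefore at Hamming distance at least $d_G(u,v)$.

Let $m=|E|^2$ and $N=m^2R$. To sample $X\sim\nu$, draw a uniform vertex $v$, concatenate $m$ independent uniform points of $\mathcal C_v$, and pad with zeros to length $N$.

**Concentration.** Let $f$ be $1$-Lipschitz. Given $v$, the bounded differences inequality for the $m$ blocks bounds its centered CGF by $\lambda^2m|E|^2/8=\lambda^2m^2/8$. The function $v\mapsto\mathbb E[f\mid v]$ is $m$-Lipschitz on $G$, so its centered CGF is at most $CRm^2\lambda^2$. Adding the two bounds proves part 1.

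**The class.** For each $y\in\{0,1\}^N$, choose a nearest point of the support of $\nu$, and let $v(y)$ be the vertex of that point. Define
$$S_v=\{y:d_G(v(y),v)>R\}.$$
A ball of radius $R$ contains at most half of the vertices, so $\nu(S_v)\ge1/2$.

Let $x$ be a point of the support with vertex $v$, and let $y\in S_v$. The support point nearest to $y$ is at distance at least $mR$ from $x$. Hence $y$ is at distance at least $mR/2=\sqrt{RN}/2$ from $x$. Taking $R\ge4r^2$ proves part 2.

**VC dimension.** It suffices to show that balls of radius $R$ in $G$ shatter no three vertices. Three shattered vertices would lie in some ball $B(v_0,R)$. Every ball of radius $R$ that meets them lies in $B(v_0,3R)$, which induces a tree. Among the three vertices, consider the one closest to their median in this tree. Every ball that contains the other two also contains it, so the three are not shattered. ∎
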